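# Worst-case limits of deterministic acceleration near critical solutions of piecewise smooth equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The piecewise Newton method is known to converge linearly to a critical solution of a piecewise smooth equation if the relevant selection mappings share a null space and are 2-regular in a direction from it. We determine how far this convergence can be accelerated by deterministic methods that use only values of the mapping and Jacobians of active selections. The error is measured in the worst case over equations in $\mathbb R^p$, $p\ge2$, satisfying these assumptions with a fixed constant. The number of selections is unrestricted, and the starting point lies in a small cone around that direction.

After $n$ rounds of $m\ge p+1$ simultaneous evaluations, the best possible error is $m^{-\Theta(\varphi^n)}$, where $\varphi$ is the golden ratio. Hence no fixed number of evaluations per round gives the uniform quadratic convergence available for smooth equations. With one evaluation per round, the best possible error is $\exp(-\Theta(2^{n/2}))$, and it is attained by overrelaxation. Both lower bounds hold already in the plane, with a one-dimensional null space and $O(m^2n^2)$ cubic selections.

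**Keywords** Piecewise smooth equation · Critical solution · 2-regularity · Overrelaxation · Order of convergence · Lower complexity bound

**Mathematics Subject Classification** 49J52 · 65H10 · 65K15 · 65Y20

## 1 Introduction

Fischer, Izmailov and Jelitte [5] showed that the behavior of Newton-type methods near singular solutions of smooth equations, described in [7, 9], persists for piecewise smooth equations. Suppose that the relevant selections share a null space and are 2-regular in a direction $\bar v$ from it. Then the piecewise Newton method converges from a cone around $\bar v$, linearly with ratio $1/2$. Any finite number of selections is allowed, and only the Jacobian of an active one is used. That work also proves that the unit stepsize is ultimately accepted, with a view to acceleration by extrapolation and overrelaxation.

For smooth equations, acceleration has a long history; see [8, 6]. Kelley and Suresh [12] obtained superlinear convergence by overrelaxing every second step, and Oberlin and Wright [15] studied overrelaxation for semismooth Jacobians. Other approaches using first derivatives include tensor methods [4], Anderson acceleration [3], and the endgame in [11]. Second derivatives give quadratic convergence [1, 13], and in the smooth case they can be replaced by differences of Jacobians. Optimal orders are classical for simple roots of scalar equations [2]. We know of no corresponding result for critical solutions of piecewise smooth equations.

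In this paper, we find the limits of acceleration in the setting of [5]. We consider all deterministic methods that evaluate the mapping and an active Jacobian at $m$ points per round, with unlimited memory and computation. In the worst case over equations satisfying the assumptions of [5] with a fixed constant, the following holds.

- For $m\ge p+1$, the optimal order per round is $\varphi=(1+\sqrt5)/2$, however large $m$ is. Disclosing the null space does not raise it. For smooth equations, $p+1$ evaluations per round give order 2.
- For $m=1$, the optimal order is $\sqrt2$, already in the plane. Thus overrelaxation of every second step cannot be improved upon.

The main contribution is the pair of lower bounds. They are worst-case bounds: the hard equation depends on the method and on the number $n$ of rounds, and has $O(m^2n^2)$ selections.

The proofs use a resisting oracle [14]. Their basis is that data are compatible with a piecewise smooth equation as soon as each Jacobian and each *pair* of values is compatible with a smooth one. This adapts the max–min argument of Stone [17]. Local modifications of a nonsmooth function near the query points also underlie deterministic lower bounds in optimization [10].

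Section 2 introduces the problem class and proves the lower bounds. Section 3 gives methods attaining them. Section 4 combines these results and compares them with the smooth case.

Norms of vectors are Euclidean. For a given subspace $\mathcal N$, we write $h=h_1+h_2$ with $h_1\in\mathcal N^\perp$ and $h_2\in\mathcal N$, and $P_{\mathcal N}$ is the orthogonal projector onto $\mathcal N$. Constants in $O(\cdot)$ are absolute in Sect. 2. Afterwards they depend only on $p$ and on the constant $L$ introduced below, unless stated otherwise.

## 2 Lower bounds

### 2.1 Problem setting and preliminaries

Consider the equation $\Phi(u)=0$, where $\Phi:\mathbb R^p\to\mathbb R^p$ is continuous and at each point agrees with one of finitely many smooth selections $\Phi^1,\dots,\Phi^q$. A selection is active at $u$ if $\Phi^j(u)=\Phi(u)$. Let $G(u)$ be the Jacobian at $u$ of some selection active at $u$. For a solution $\bar u$ and a unit vector $\bar v$, set

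$$K_{\varepsilon,\delta}=\Big\{u\ \Big|\ 0<\|u-\bar u\|\le\varepsilon,\ \Big\|\frac{u-\bar u}{\|u-\bar u\|}-\bar v\Big\|\le\delta\Big\}.$$

For $L\ge3$ and $\rho\in(0,1]$, the class $\mathcal F(L,\rho)$ consists of the problems $(\Phi,G,\bar u,\bar v,u^0)$ with $u^0\in K_{\rho,\rho}$ for which there is a subspace $\mathcal N\ni\bar v$ with the following property. Every selection $\Phi^j$ that is active somewhere in $K_{1/L,1/L}$ vanishes at $\bar u$ and is twice differentiable for $\|u-\bar u\|\le 1/L$. For these $u$, with $A_j=(\Phi^j)'(\bar u)$ and $B_j=(\Phi^j)''(\bar u)$,

$$\ker A_j=\mathcal N,\quad \|A_j\|\le L,\quad\|B_j\|\le L,\quad \|(\Phi^j)''(u)-B_j\|\le L\|u-\bar u\|,\tag{1}$$

$$\|A_jh_1+B_j[\bar v,h_2]\|\ge\|h\|/L\qquad\forall h\in\mathbb R^p.\tag{2}$$

Condition (2) quantifies 2-regularity in the direction $\bar v$. By [5, Proposition 1], every equation satisfying the assumptions of [5, Theorem 1] meets these requirements for some $L$. The number $q$ is not restricted.

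An *$(n,m)$-method* is given $p$, $L$, $\rho$ and $u^0$. In each of $n$ rounds it chooses up to $m$ points of $\mathbb R^p$ and receives $\Phi$ and $G$ at them. It then outputs a point, whose distance to $\bar u$ is its error. Each choice is an arbitrary deterministic function of the earlier answers. Let $e(n,m)$ be the infimum, over such methods, of the worst error on $\mathcal F(L,\rho)$.

It suffices to prove the lower bounds for $p=2$. For $p>2$, append the equations $u_3=\dots=u_p=0$. This preserves (1) and (2), and an evaluation reveals no more than the planar evaluation at the projected point.

### 2.2 Key construction

Write $u=(x,y)$. A *frame* consists of a point $\bar u=(a,b)$ and a slope $s$ with $|s|\le1/2$. It defines $\mathcal N=\operatorname{span}\{(1,s)\}$, the vector $\bar v=(1,s)/\sqrt{1+s^2}$, and the coordinates

$$t=x-a,\qquad z=y-b-st.$$

Let $V=\operatorname{span}\{1,x,x^2,x^3,y,xy\}$. In every frame, each $g\in V$ has a unique expansion

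$$g=g_0+g_1t+g_2t^2+g_3t^3+g_4z+g_5tz.$$

Set $\|g\|=\max_i|g_i|$ and $Dg=(g_0,g_1)$. Thus $Dg=0$ means that $g(\bar u)=0$ and $g'(\bar u)\bar v=0$. Define the four-dimensional cubes

$$\mathcal P_1(c)=\{g\in V\mid Dg=0,\ \|g-t^2\|\le c\},\qquad \mathcal P_2(c)=\{g\in V\mid Dg=0,\ \|g-z\|\le c\}.$$

For $s=0$, the mapping $(t^2,z)$ satisfies the estimates in (1) and (2) with room to spare for $L=3$. By continuity, there is an absolute $\bar c\in(0,1/2]$ such that, if $|s|\le\bar c$, every mapping in $\mathcal P_1(\bar c)\times\mathcal P_2(\bar c)$ satisfies (1) and (2) for all $L\ge3$.

Fix $i\in\{1,2\}$. A *record* on a finite set $U\subset\mathbb R^2$ assigns a value $f(u)$ and a gradient $f'(u)$ to each $u\in U$. It is *$c$-consistent* in a frame if the following two conditions hold.

1. For each $u\in U$, some $g^u\in\mathcal P_i(c)$ has value $f(u)$ and gradient $f'(u)$ at $u$.
2. For each ordered pair of distinct $u,w\in U$, some $g^{uw}\in\mathcal P_i(c)$ satisfies $g^{uw}(u)\ge f(u)$ and $g^{uw}(w)\le f(w)$.

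**Proposition 1** *Let a record on $U$ be $c$-consistent.*

*(a) It extends to a $c$-consistent record on any finite superset of $U$.*

*(b) If $c<\bar c$, $U\ne\emptyset$, and $t\neq0$ on $U$, then some continuous selection of at most $49|U|$ polynomials from $\mathcal P_i(\bar c)$ coincides with $g^u$ near each $u\in U$.*

*Proof* (a) If $U=\emptyset$, use the center of the cube. Otherwise let

$$\hat f=\max_{u\in U}\ \min\big(\{g^u\}\cup\{g^{uw}\mid w\in U\setminus\{u\}\}\big).$$

The inner minimum with index $u$ equals $f(u)$ at $u$, and is at most $f(w)$ at every other $w\in U$. Hence $\hat f=f$ on $U$. At each new point, record the value of $\hat f$ and the gradient of a polynomial attaining it. This gives condition 1.

Given any two points $u',w'$, take an index attaining the outer maximum at $u'$. For this index, take a polynomial $g$ attaining the inner minimum at $w'$. Then $g(u')\ge\hat f(u')$ and $g(w')\le\hat f(w')$, which gives condition 2.

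(b) We may assume $|U|\ge2$. Evaluations at distinct $u,w\in U$ are linearly independent on $\ker D$: use $t^2$ and $t^3$ if $t(u)\ne t(w)$, and $t^2$ and $z$ otherwise. Thus each $g^{uw}$ can be perturbed within $\mathcal P_i(\bar c)$ so that both of its inequalities are strict. Choose $\epsilon>0$ with $g^{uw}(u)\ge f(u)+\epsilon$ for all pairs.

The polytope $\{g\in\mathcal P_i(\bar c)\mid g(u)\ge f(u)+\epsilon\}$ is a four-dimensional cube cut by a half-space, so it has at most $16+32$ vertices. Let $h^u$ be the pointwise minimum of these vertices, which is also the pointwise minimum over the polytope. Then $h^u(u)>f(u)$, and $h^u(w)<f(w)$ for $w\in U\setminus\{u\}$. The function $\max_{u\in U}\min\{g^u,h^u\}$ has the required properties. □

### 2.3 Moving the solution

A *move* $(\alpha,\beta,\sigma)\in[-1,1]^3$ replaces $\bar u$ by $\bar u+\alpha(1,s)+\beta(0,1)$, and $s$ by $s+\sigma$. Its *size* is $|\alpha|+|\beta|+|\sigma|$. Marking objects in the new frame by a tilde, we have

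$$\tilde t=t-\alpha,\qquad\tilde z=z-\beta-\sigma\tilde t.$$

Substitution shows that the coefficients of $g\in V$ change by $O(\|g\|)$ times the size, and that

$$\tilde Dg=Dg+(g_4+g_5\alpha)(\beta,\sigma)+\Big(g_1\alpha+O(\|g\|\alpha^2),\ O\big(\|g\|(|\alpha|+|\beta|)\big)\Big).\tag{3}$$

A *test* in $U$ is a subset $S$ with one or two points. We say that $r\in V$ *annihilates* $S$ if $r=0$ on $S$ and, when $S$ is a singleton, also $r'=0$ there.

A move has *price* at most $\kappa$ for $U$ if the following holds. For every test $S$ in $U$ and every $g$ with $Dg=0$ and $\|g\|\le2$, some $r$ annihilating $S$ satisfies $\tilde Dr=\tilde Dg$ and has norm at most $\kappa$ in the new frame.

Replacing $g^u$ and $g^{uw}$ by the corresponding differences $g-r$ preserves the equalities and inequalities in conditions 1 and 2. Therefore, *a move of price and size $O(\kappa)$ turns a $c$-consistent record, $c\le\bar c$, into a $(c+O(\kappa))$-consistent one.*

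For $0<\zeta\le\tau\le1$, a frame is *$(\tau,\zeta)$-generic* for $U$ if

$$|t(u)|\ge\tau,\qquad |z(u)|+t(u)^2\ge\zeta\qquad\forall u\in U,$$

and every line through two points of $U$ is at distance at least $\zeta$ from $\bar u$.

After a move with $|\alpha|,|\beta|,|\sigma|\le\zeta/20$, such a frame is still $(\tau/2,\zeta/2)$-generic. Indeed, the conditions on $t$ and on lines are immediate. The remaining one is trivial where $|\tilde t|\ge1$, and elsewhere $|z|+t^2$ decreases by at most $|\beta|+|\sigma|+3|\alpha|$.

**Lemma 1** *Let $0<\tau\le1$ and $|t|\ge\tau$ on $U$. For every test $S$ in $U$ and every $\xi=(\xi_0,\xi_1)$, there is $r$ annihilating $S$ with $Dr=\xi$ and*

$$\|r\|=O\big(|\xi_0|/\tau^3+|\xi_1|/\tau^2\big).\tag{4}$$

*If the frame is $(\tau,\zeta)$-generic for $U$, there is such an $r$ with*

$$\|r\|=O\big(|\xi_0|/(\tau\zeta)+|\xi_1|/\zeta\big).\tag{5}$$

*Proof* Let $S=\{u,w\}$, possibly with $u=w$, and write $t_u=t(u)$, $z_u=z(u)$. The polynomial $P=(1-t/t_u)(1-t/t_w)$ annihilates $S$, has norm $O(\tau^{-2})$, and satisfies $DP=(1,O(1/\tau))$. It therefore suffices to treat $\xi=(0,1)$. For (4), take $r=tP$.

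For (5) with $u\ne w$, take $r=t\mu$, where $\mu$ is affine, vanishes at $u$ and $w$, and equals 1 at $\bar u$. The gradient of $\mu$ has norm at most $1/\zeta$.

If $u=w$ and $t_u^2\ge\zeta/2$, take $r=tP$. In the remaining case, $|z_u|\ge\zeta/2$ and $|t_u|<1$, and we take $r=(1-t/t_u)(t-t_uz/z_u)$. In all three cases, $\|r\|=O(1/\zeta)$. □

**Lemma 2** *Given $R>0$ and at most $J$ polynomials $Q(\alpha)=Q_0+Q_1\alpha+Q_2\alpha^2$, there is $\alpha\in[-R,R]$ at which each of them satisfies*

$$|Q(\alpha)|\ge\frac{|Q_0|+|Q_1|R+|Q_2|R^2}{12J^2}.$$

*Proof* Rescale to $R=1$ and consider the $2J+1$ nodes $i/J$, $|i|\le J$. Lagrange interpolation at any three nodes bounds $|Q_0|+|Q_1|+|Q_2|$ by $12J^2$ times the largest value of $|Q|$ at these nodes. So each polynomial violates the inequality at no more than two nodes. □

**Lemma 3** *Let $|U|\le M$, $0<R'\le R\le1$, and $\gamma^2R'\le1$. There are $|\alpha|\le R$ and $|\beta|\le R'$ such that, after the move $(\alpha,\beta,\gamma\beta)$, the frame is $(\eta R,\eta R')$-generic for $U$, where $\eta=1/(288M^8)$.*

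*Proof* For each line through two points of $U$, take an affine function $\mu$ with unit gradient vanishing on it. Its value at the new solution is $\mu_0+\mu_1\alpha+\mu_2\beta$, where $|\mu_1|+|\mu_2|\ge1/2$ because $|s|\le1/2$. Put $\eta_0=1/(12M^4)$, so that $\eta=\eta_0^2/2$.

Choose $\alpha$ by Lemma 2 for the polynomials $t_u-\alpha$ and $\mu_0+\mu_1\alpha$. There are at most $M^2$ of them. Then choose $\beta$ by Lemma 2, with radius $R'$, for the polynomials $\tilde z_u=z_u-\beta(1+\gamma\tilde t_u)$ and $\mu_0+\mu_1\alpha+\mu_2\beta$.

We obtain $|\tilde t_u|\ge\eta_0R$, and the distance to each line is at least $\eta_0(\eta_0|\mu_1|R+|\mu_2|R')\ge\eta R'$. If $|\gamma\tilde t_u|\le1/2$, then $|\tilde z_u|\ge\eta_0R'/2$. Otherwise, $\tilde t_u^2\ge R'/4$. □

Both lower bounds use the following scheme. Take $u^0=(\rho/2,0)$, the frame $\bar u=0$, $s=0$, and two empty records, one for each component of $\Phi$. Put $\kappa_k=\kappa_0/k^2$, where $\kappa_0>0$ is a small absolute constant. In round $k$ we proceed as follows.

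1. Receive the points chosen by the method.
2. Make a move of size $O(\kappa_k\rho^2)$ whose price for the previously recorded points is $O(\kappa_k)$.
3. Extend the records by Proposition 1(a), and answer from them.

The output of the method is treated as a point requested in round $n+1$, which is not answered. We may assume that every round contains a new point, by adding one if necessary.

For small $\kappa_0$, the final records are $c$-consistent with some $c<\bar c$. Moreover, $\|\bar u\|$ and $|s|$ never exceed $\min\{\bar c,\rho^2/8\}$, so $u^0\in K_{\rho,\rho}$ in the final frame.

Suppose that, in the final frame, $|t|\ge\tau>0$ at all requested points. Proposition 1(b) then yields a problem in $\mathcal F(L,\rho)$ that reproduces all the answers. Being deterministic, the method produces the same output on this problem, and its error is at least $\tau$. The problem has the following property:

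> **(H)** $\dim\mathcal N=1$. There are at most $(49mn)^2$ selections, all polynomial of degree at most 3, vanishing at $\bar u$, and satisfying (1) and (2). Near every point where it is evaluated, $\Phi$ coincides with one selection, and $G=\Phi'$ at that point.

In particular, it satisfies the assumptions of [5, Theorem 1], and the method never evaluates at a kink.

### 2.4 Many evaluations per round

**Theorem 1** *Let $p\ge2$, $L\ge3$, and $\rho\in(0,1]$. There is $C=C(\rho)$ such that, for all $n,m\ge1$, every $(n,m)$-method has error at least*

$$(2m)^{-C\varphi^n}$$

*on some problem in $\mathcal F(L,\rho)$ with property (H). In this problem, $\mathcal N$ is the first coordinate axis and $\bar v$ is the first unit vector.*

*Proof* The initial frame is $(\tau_0,\zeta_0)$-generic for the empty set, with $\tau_0=\zeta_0=\rho^2$. Suppose that, before round $k$, the frame is $(\tau,\zeta)$-generic for the set $U$ of recorded points, where $(\tau,\zeta)=(\tau_{k-1},\zeta_{k-1})$.

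Apply Lemma 3 to $U$ together with the new points, using

$$M=mk,\qquad R=\kappa_k\zeta,\qquad R'=\kappa_k\tau\zeta,\qquad\gamma=0.$$

The slope remains zero, and the new frame is $(\tau/2,\zeta/2)$-generic for $U$. If $Dg=0$ and $\|g\|\le2$, then (3) gives

$$\tilde Dg=\big(O(\kappa_k\tau\zeta),\,O(\kappa_k\zeta)\big).$$

By (5), the price of the move for $U$ is $O(\kappa_k)$.

For the enlarged set, the new frame is $(\tau_k,\zeta_k)$-generic with

$$\tau_k=\epsilon_k\zeta_{k-1},\qquad\zeta_k=\epsilon_k\tau_{k-1}\zeta_{k-1},\qquad\epsilon_k=\frac{\kappa_k}{288(mk)^8}.$$

Since $\varphi^2=\varphi+1$, the numbers $X_k=\ln(1/\tau_k)+\varphi\ln(1/\zeta_k)$ satisfy

$$X_k=\varphi X_{k-1}+\varphi^2\ln(1/\epsilon_k).$$

As $\ln(1/\epsilon_k)=O(\ln(2mk))$, it follows that $X_{n+1}\le C\varphi^n\ln(2m)$. The error is at least $\tau_{n+1}\ge\exp(-X_{n+1})$. □

### 2.5 One evaluation per round

For $m=1$, we also tilt the null space. This allows two evaluations to be answered while the scale is squared only once.

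For $0<\tau\le1$, call a frame *$\tau$-adapted* for $U$ if $|t|\ge\tau$ on $U$ and there is a number $\gamma$, $|\gamma|\le2/\tau$, with the following property: every test in $U$ is annihilated by some $r$ with $Dr=(1,\gamma)$ and $\|r\|\le\tau^{-2}$.

In the next two lemmas, $|U|<M$, $w\notin U$, $\kappa>0$ is below a small absolute constant, and $c>0$ is absolute.

**Lemma 4** *Let the frame be $(\tau,\tau)$-generic for $U$. There is a move of size $O(\kappa\tau)$ and price $O(\kappa)$ for $U$, after which the frame is $cM^{-4}\kappa\tau$-adapted for $U\cup\{w\}$.*

*Proof* Let $R=\kappa\tau$, and consider moves $(\alpha,0,\sigma)$ with $|\alpha|,|\sigma|\le R$. They leave the frame $(\tau/2,\tau/2)$-generic for $U$. By (3) and (5), they all have price $O(\kappa)$.

For $u\in U$ with $t_u\ne t_w$, write the line through $u$ and $w$ as $z=z_0+\lambda t$, and put

$$\Delta=z_0(t_w+t_u)+\lambda t_wt_u.$$

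If $t_w\Delta\ne0$, direct substitution shows that

$$r=1-\frac{2t}{t_w}+\frac{(\lambda+2z_0/t_w)\,t^2-(t_w-t_u)\,z}{\Delta}\tag{6}$$

vanishes at $u$ and $w$. Clearly $Dr=(1,-2/t_w)$. Under the move,

$$\tilde z_0=z_0+\lambda\alpha,\qquad\tilde\lambda=\lambda-\sigma,\qquad\tilde\Delta=Q(\alpha)-\sigma\tilde t_w\tilde t_u,$$

where $Q(\alpha)=\Delta-2z_0\alpha-\lambda\alpha^2$.

Choose $\alpha$ by Lemma 2 for $t_w-\alpha$ and all these polynomials $Q$. Then choose $\sigma$ by Lemma 2 for all the $\tilde\Delta$. With $\eta=1/(12M^2)$ and $\hat\tau=\eta R$, we obtain $|\tilde t|\ge\hat\tau$ on $U\cup\{w\}$, and

$$|\tilde\Delta|\ge\eta\big(|Q(\alpha)|+R|\tilde t_w\tilde t_u|\big)\ge\eta\hat\tau|z_0|+\hat\tau^2|\lambda|+\hat\tau|\tilde t_w\tilde t_u|.$$

On the other hand,

$$\Big|\tilde\lambda+\frac{2\tilde z_0}{\tilde t_w}\Big|\le R+\frac{3|\lambda|}{\eta}+\frac{2|z_0|}{\hat\tau},\qquad|\tilde t_w-\tilde t_u|\le\frac{2|\tilde t_w\tilde t_u|}{\hat\tau}.$$

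Hence (6), formed in the new frame, has norm $O(\eta^{-1}\hat\tau^{-2})$.

Set $\gamma=-2/\tilde t_w$. For the test $\{w\}$, and for the tests $\{u,w\}$ with $t_u=t_w$, use $(1-\tilde t/\tilde t_w)^2$. For tests in $U$, use (5) with $\xi=(1,\gamma)$. These polynomials have norm $O(\hat\tau^{-2})$. The new frame is therefore adapted at a scale equal to a small absolute multiple of $\eta\hat\tau=\eta^2\kappa\tau$. □

**Lemma 5** *Let the frame be $\tau$-adapted for $U$. There is a move of size $O(\kappa\tau)$ and price $O(\kappa)$ for $U$, after which the frame is $(\tau',\tau')$-generic for $U\cup\{w\}$, where $\tau'=cM^{-8}\kappa\tau^2$.*

*Proof* Apply Lemma 3 with $R=R'=\kappa\tau^2$ and with $\gamma$ from the definition of adaptedness. This is possible since $\gamma^2R'\le4\kappa$. Only the price remains to be estimated.

Fix a test, its polynomial $r$ from that definition, and $g$ with $Dg=0$ and $\|g\|\le2$. Since $(\beta,\sigma)=\beta(1,\gamma)$, formula (3) gives

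$$\tilde Dr=(1+O(\kappa))(1,\gamma)+\big(O(\kappa\tau),O(\kappa)\big),$$

$$\tilde Dg=O(\kappa\tau^2)(1,\gamma)+\big(O(\kappa\tau^4),O(\kappa\tau^2)\big).$$

Choose $\nu=O(\kappa\tau^2)$ so that the displayed multiples of $(1,\gamma)$ cancel in $\tilde D(g-\nu r)$. What remains is $(O(\kappa\tau^3),O(\kappa\tau^2))$. As $|\tilde t|\ge\tau/2$ on $U$, estimate (4) removes this remainder by an annihilating polynomial of norm $O(\kappa)$. The norm of $\nu r$ is also $O(\kappa)$. □

**Theorem 2** *Let $p\ge2$, $L\ge3$, and $\rho\in(0,1]$. There is $C=C(\rho)$ such that, for all $n\ge1$, every $(n,1)$-method has error at least*

$$\exp(-C\,2^{n/2})$$

*on some problem in $\mathcal F(L,\rho)$ with property (H).*

*Proof* The initial frame is $\tau_0$-adapted for the empty set, with $\tau_0=\rho^2$ and $\gamma=0$. Use Lemma 5 in odd rounds and Lemma 4 in even rounds, with $M=k$ and $\kappa=\kappa_k$ in round $k$. The resulting scales satisfy

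$$\ln(1/\tau_k)\le\begin{cases}2\ln(1/\tau_{k-1})+O(\ln 2k)&\text{for odd }k,\\ \ln(1/\tau_{k-1})+O(\ln 2k)&\text{for even }k.\end{cases}$$

Thus $\ln(1/\tau_{n+1})\le C2^{n/2}$, and the error is at least $\tau_{n+1}$. □

## 3 Methods attaining the bounds

### 3.1 The piecewise Newton step

In this section $p$ and $\dim\mathcal N$ are arbitrary, and in the proofs we take $\bar u=0$. Let

$$W(u)=u-G(u)^{-1}\Phi(u).$$

The following is a form of [9, Lemma 1]. We include a proof to show that the constants do not depend on $q$.

**Lemma 6** *There are $\varepsilon_0,\delta_0>0$, depending only on $L$, such that for every problem in $\mathcal F(L,\rho)$ with $\bar u=0$, and every $u\in K_{\varepsilon_0,\delta_0}$, the point $w=W(u)$ is well defined, and*

$$w_1=O\big(\|u\|\|u_1\|+\|u\|^3\big),\qquad 2w-u=O\big(\|u_1\|+\|u\|^2\big).\tag{7}$$

*Moreover, $\|w\|$ and $\|w-u\|$ lie between $0.4\|u\|$ and $0.6\|u\|$.*

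*Proof* Put $t=\|u\|$, and let $A$ and $B$ belong to the selection defining $G(u)$. By (1),

$$G(u)=A+B[u]+O(t^2),\qquad\Phi(u)=Au+\tfrac12B[u,u]+O(t^3).$$

Hence $G(u)(h_1+h_2/t)=Ah_1+B[\bar v,h_2]+O((t+\delta_0)\|h\|)$. For small $\varepsilon_0$ and $\delta_0$, condition (2) shows that $G(u)$ is invertible and that

$$\|h_1\|+t\|h_2\|=O(\|G(u)h\|).$$

Apply this to $h=w-u_2/2$, for which $G(u)h=\frac12B[u,u_1]+O(t^3)$. This proves (7). The last assertion follows from $\|u_1\|\le\delta_0t$, after reducing $\varepsilon_0$ and $\delta_0$. □

By the direction of a nonzero vector we mean its normalization. A perturbation of relative size $\epsilon$ changes the direction by at most $2\epsilon$.

### 3.2 Overrelaxation

The next algorithm is that of Kelley and Suresh [12], with a logarithmic relaxation parameter in place of a power.

**Algorithm 1** For $k=0,1,\dots$, compute $y^k=W(u^k)$ and $v^k=W(y^k)-y^k$, and set

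$$u^{k+1}=y^k+(2-\gamma_k)v^k,\qquad\gamma_k=\|v^k\|\ln(1/\|v^k\|).$$

**Theorem 3** *If $\rho$ is small enough, depending only on $p$ and $L$, then Algorithm 1 is well defined on $\mathcal F(L,\rho)$, and $\|u^k-\bar u\|\le\rho^{2^{k-1}}$ for all $k$.*

*Proof* Put $t_k=\|u^k\|$, $\ell_k=\ln(1/t_k)$, and $\chi_k=\|u_1^k\|/t_k$. As long as the evaluation points lie in $K_{\varepsilon_0,\delta_0}$, Lemma 6 gives $y^k_1=O(t_k^2)$ and $2v^k=-y^k+O(t_k^2)$. Therefore

$$u^{k+1}=\gamma_ky^k/2+O(t_k^2),$$

where $\gamma_k\|y^k\|$ lies between two positive multiples of $t_k^2\ell_k$.

It follows that $t_{k+1}=O(t_k^2\ell_k)$ and $\chi_{k+1}=O(1/\ell_k)$. The directions of $y^k$ and $u^{k+1}$ differ from that of $u^k$ by $O(\chi_k+1/\ell_k)$. For small $\rho$, we also have

$$\ell_{k+1}\ge2\ell_k(1-\ell_k^{-1/2})\ge1.5\,\ell_k.$$

The total change of direction is thus $O(\rho+1/\ln(1/\rho))$. By induction, all evaluation points remain in $K_{\varepsilon_0,\delta_0}$. Finally, $\prod_k(1-\ell_k^{-1/2})\ge1/2$ for small $\rho$, so $\ell_k\ge2^{k-1}\ell_0$. □

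### 3.3 Extrapolation along an estimated null space

Doubling only the null space component of the Newton step goes back to Rall [16]. Here the null space is estimated from simultaneous Newton steps. Fix $\omega=\min\{\delta_0,1\}/10$, and let $\Lambda$ be a large constant depending on $p$ and $L$.

**Algorithm 2**

1. Compute $y=W(u^0)$ and $y'=W(y)$. Set $\hat u=2y'-y$, $s=\|y-y'\|$, and $\zeta=\Lambda s^2$. Let $E$ be spanned by the right singular vectors of $G(u^0)$ with singular values below $1/(2L)$. Let $d$ be the direction of $P_E(y-y')$.
2. Take an orthonormal basis $\{e^i\}$ of $E$, and put $u=\hat u+sd$. In one round, compute $w=W(u)$ and all $w^i=W(u+\omega se^i)$.
3. Set $E^+=\operatorname{span}\{w^i-w\}$ and $\hat u^+=w+P_{E^+}(w-u)$. Let $d^+$ be the direction of $P_{E^+}d$. Set $s^+=\Lambda\zeta$ and $\zeta^+=ss^+$.
4. Replace all quantities by their updates, and go to Step 2.

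The output is the latest $\hat u$, or $u^0$ if fewer than two rounds have been made.

**Theorem 4** *There is $\rho_1=\rho_1(p,L)>0$ such that Algorithm 2 is well defined on $\mathcal F(L,\rho_1)$, uses at most $\dim\mathcal N+1$ evaluations per round, and after $n$ rounds has error at most $\|u^0-\bar u\|^{\varphi^n/6}$.*

*Proof* We show that $\dim E=\dim\mathcal N$ and that, at every entry to Step 2,

$$\|\hat u\|\le\omega s,\quad\|\hat u_1\|\le\zeta,\quad\|P_E-P_{\mathcal N}\|\le\zeta/s,\quad s^2\le\zeta\le s/\Lambda,\quad\|d-\bar v\|\le\omega.\tag{8}$$

Constants in $O(\cdot)$ do not depend on $\Lambda$. We choose $\Lambda$ first, and then $\rho_1$.

Put $t_0=\|u^0\|$. By Lemma 6, initially $\hat u=O(t_0^2)$ and $y-y'=u^0/4+O(\rho_1t_0)$. By (2), the nonzero singular values of each $A_j$ are at least $1/L$. Since $G(u^0)=A_j+O(t_0)$ for some $j$, we get $\dim E=\dim\mathcal N$ and $P_E-P_{\mathcal N}=O(t_0)$. Thus $d-\bar v=O(\rho_1)$, and (8) holds initially.

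Assume (8). The evaluation points lie in $K_{\varepsilon_0,\delta_0}$, have norm at most $2s$, and have components in $\mathcal N^\perp$ of norm at most $3\zeta$. By (7),

$$w_1=O(s\zeta),\quad w^i_1=O(s\zeta),\quad 2w-u=O(\zeta),\quad w^i-w=\omega se^i/2+O(\zeta).$$

Since $\zeta\le s/\Lambda$, the vectors $2(w^i-w)/(\omega s)$ are nearly orthonormal. Their components in $\mathcal N^\perp$ are $O(\zeta)$. Hence $\dim E^+=\dim\mathcal N$ and $P_{E^+}-P_{\mathcal N}=O(\zeta)$. Consequently,

$$\hat u^+=w_1+(2w-u)_2+O(s\zeta),$$

so $\hat u^+=O(\zeta)$ and $\hat u^+_1=O(s\zeta)$. For large $\Lambda$, this gives the first three conditions in (8) for the updated quantities. The fourth follows from $s^+\le s\le1/\Lambda$.

Number the successive values of $s$ by $k\ge0$, and put $s_{-1}=\Lambda s_0$. Then $\zeta_k=s_{k-1}s_k$ and

$$\Lambda s_{k+1}=(\Lambda s_k)(\Lambda s_{k-1}).$$

For small $\rho_1$, both $\Lambda s_{-1}$ and $\Lambda s_0$ are at most $t_0^{1/2}$. Induction gives $\Lambda s_k\le t_0^{\varphi^k/2}$.

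The $k$-th update changes $d$ by $O(\|P_{E^+}-P_E\|)=O(s_{k-1})$. The sum of these changes tends to zero with $\rho_1$, which proves the last condition in (8).

After $n=k+2$ rounds, the error is at most $s_k\le t_0^{\varphi^n/6}$. For $n\le1$, the claim is trivial. □

## 4 Optimal orders

**Corollary 1** *Let $p\ge2$ and $L\ge3$, and let $\rho>0$ be small enough, depending on $p$ and $L$. There are $c,C>0$, depending only on $p$, $L$ and $\rho$, such that for all $n\ge1$ and $m\ge p+1$,*

$$\exp(-C2^{n/2})\le e(n,1)\le\exp(-c\,2^{n/2}),\qquad m^{-C\varphi^n}\le e(n,m)\le m^{-c\varphi^n}.$$

*Proof* Theorems 1–4 give everything except the upper bound on $e(n,m)$ when $m$ exceeds a constant depending on $p$ and $L$. For such $m$, spend the first round on $u^0$ and on a grid that approximates every point of the unit ball around $u^0$ to within $h=O(m^{-1/p})$.

Starting from $x^0=u^0$, let $x^{i+1}$ be the grid point nearest to $W(x^i)$. Stop as soon as $\|W(x^i)-x^i\|\le\sqrt h$. This requires no further evaluations.

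Take $\bar u=0$, and put $t_i=\|x^i\|$ and $\chi_i=\|x^i_1\|/t_i$. Before stopping, Lemma 6 gives

$$t_i\ge\sqrt h,\qquad0.3\,t_i\le t_{i+1}\le0.7\,t_i,\qquad\chi_{i+1}=O(t_i+h/t_i).$$

Each step changes the direction by $O(\chi_i+t_i+h/t_i)$, and these changes sum to $O(\rho+\sqrt h)$. By induction, the points stay in $K_{\varepsilon_0,\delta_0}$. The last one lies in $K_{\rho_1,\rho_1}$ and has norm at most $2.5\sqrt h$.

Run Algorithm 2 from this point for the remaining $n-1$ rounds. By Theorem 4, the error is at most $(2.5\sqrt h)^{\varphi^{n-1}/6}\le m^{-c\varphi^n}$. □

Thus, up to an additive constant, the number of rounds needed to guarantee a small error $\varepsilon$ is

$$2\log_2\ln\frac1\varepsilon\quad\text{for }m=1,\qquad\qquad\log_\varphi\frac{\ln(1/\varepsilon)}{\ln m}\quad\text{for }p+1\le m\le1/\varepsilon.$$

The first quantity bounds from below the worst-case evaluation count of every deterministic acceleration of the piecewise Newton, Levenberg–Marquardt and LP-Newton methods in [5] that uses only $\Phi$ and $G$.

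**Remark 1** The barrier in Theorem 1 is caused by switching. For $q=1$, the 2-factor method [1] with finite differences has order 2 with $p+1$ evaluations per round. We recall the argument.

Let $\|u-\bar u\|\le s$ with $s$ small, and let $d$ be a unit vector close to $\bar v$, such as the direction of $u^0-W(u^0)$. Evaluating at $u$ and at its $p$ coordinate shifts by $s$ gives $\hat B=B+O(s)$. The singular value decomposition of $G(u)$ gives projectors $\hat\Pi=\Pi+O(s)$ and $\hat P=P_{\mathcal N}+O(s)$, where $\Pi$ projects onto $(\operatorname{im}A)^\perp$. With $h=\hat Pd$, solve

$$\big(G(u)+\hat\Pi\hat B[h]\big)(u^+-u)=-\Phi(u)-\hat\Pi G(u)h.$$

The matrix equals $H+O(s)$, where $H=A+\Pi B[P_{\mathcal N}d]$ has a uniformly bounded inverse by (2). Since $\hat\Pi Ah=(\hat\Pi-\Pi)Ah_1=O(s^2)$, the right-hand side is $-H(u-\bar u)+O(s^2)$. Hence $u^+-\bar u=O(s^2)$.

Each selection in the hard problems of Theorem 1, taken alone, can therefore be solved with order 2. For their continuous selections, no method has a worst-case order above $\varphi$.

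We close by noting the scope of the lower bounds. They allow the number of selections to grow with $mn$, so they do not bound the asymptotic order on one fixed equation. They do not cover randomized methods, second derivatives, or access to inactive selections. The last of these is available, for example, for the min reformulation of a complementarity problem.
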